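# The Complexity of Testing Fairness of Classifiers for Every Finite Constraint Language

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a classifier are linked by constraints, a decision is called existentially fair if one of its prime-implicant explanations avoids the protected features, and universally fair if all of them do. The known upper bounds for testing these properties lie at the third and fourth levels of the polynomial hierarchy. Whether they are tight was open.

We show that they are, and we determine which constraints are responsible. For every finite constraint language over every finite domain, testing existential fairness of a decision is complete for coNP, $\Sigma_2^P$ or $\Sigma_3^P$. Testing universal fairness of a decision is complete for $\Pi_2^P$ or $\Pi_3^P$. Testing existential fairness of a whole classifier is complete for coNP, $\Pi_3^P$ or $\Pi_4^P$.

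In all three problems the highest level is reached exactly when the language has a *fork*, a decidable condition involving three instances. Without forks, prime-implicant explanations can be computed with a SAT solver. For boolean features, existential fairness of classifiers either coincides with fairness through unawareness or is $\Pi_4^P$-complete.

## 1 Introduction

A formal guarantee of fairness is useful only if it can be checked. One logical approach to such guarantees examines the reasons for a decision and asks whether they mention protected features, such as gender [6, 10]. Features are rarely independent, and constraints between them change what counts as a reason [8]. Cooper and Amgoud [4] therefore require that a prime-implicant explanation (PI-explanation) cover a maximal set of feasible instances. They prove that testing this maximality is $\Pi_2^P$-complete, and they compute explanations with an oracle for that class.

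Cooper and Bousdira [5] use PI-explanations to define existential and universal fairness. They place the two tests in $\Sigma_3^P$ and $\Pi_3^P$ for a decision, and in $\Pi_4^P$ and $\Pi_3^P$ for a classifier. They leave completeness open, give some sufficient conditions for cheaper tests, and identify computational cost as an obstacle to applying their definitions.

Our main contribution is to classify this cost according to the relations allowed in constraints. Classifications of this kind go back to Schaefer [17] and are known for propositional abduction [15]. Ours covers all finite domains and needs no assumption on the language, such as the availability of constants or hidden variables. Two examples show the distinction on which it rests.

**Example 1.** Suppose that all constraints are implications between boolean features, such as "retired implies adult". Take an explanation together with all the values it implies. Each minimal way of generalising it releases one class of equivalent features. Hence there are only linearly many generalisations to try.

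**Example 2.** Suppose that $c=q_j\oplus r_j$ for $j=1,\dots,k$, and that an explanation fixes every feature to 0. To release $c$, we must also release one of $q_j,r_j$ for each $j$. There are $2^k$ incomparable minimal ways of doing so, although the constraints are easy to solve.

In Example 2, a single change of $c$ can be completed in two different minimal ways. We call this a fork. We prove that forks are the only source of the highest level of complexity, and that any fork is enough to reach it.

Section 2 fixes notation and Section 3 states the classification. The algorithms are in Section 4 and the lower bounds in Section 5. Section 6 treats boolean features and shows that all four bounds of [5] are tight for two-class classifiers. Section 7 discusses the scope of the results, and Section 8 concludes.

## 2 Preliminaries

Let $D$ be a domain of finite size $d\ge2$, identified with $\mathbb Z_d$. A *language* $\Gamma$ is a finite set of relations on $D$. A *$\Gamma$-space* is the set $X\subseteq D^{\mathcal F}$ of solutions of a set of constraints, each applying a relation of $\Gamma$ to a tuple of features from $\mathcal F$. Its elements are *instances*. A feature occurring in no constraint is *free*. Smaller domains for individual features can be modelled by unary relations.

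The features are partitioned into protected features $\mathcal P$ and unprotected features $\mathcal N$. A classifier $\kappa$ maps $X$ to a set of classes and is given by a boolean circuit. Relative to an instance $x$, for $S\subseteq\mathcal F$ we write

$$\Delta_S(y)=\{i\in S:y_i\ne x_i\},\qquad \operatorname{cov}(S)=\{y\in X:\Delta_S(y)=\emptyset\},$$

and $\Delta=\Delta_{\mathcal F}$. The *closure* of $S$ is the set of features that are constant on its *coverage* $\operatorname{cov}(S)$. The set $S$ is *closed* if it equals its closure.

**Definition 1** ([4, 5]). A set $S$ is a *weak AXp* of the decision at $x$ if $\kappa$ is constant on $\operatorname{cov}(S)$. An *AXp* is a subset-minimal weak AXp. A *PI-explanation* is an AXp whose coverage is not strictly contained in that of another AXp.

The decision is *existentially fair* if some PI-explanation is contained in $\mathcal N$, and *universally fair* if all are. A classifier has either property if all its decisions do.

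We write ∃-Dec($\Gamma$) and ∀-Dec($\Gamma$) for the problems of testing a decision, and ∃-Cls($\Gamma$) and ∀-Cls($\Gamma$) for those of testing a classifier. The input consists of the constraints, the partition, the circuit and, for decisions, an instance $x\in X$. Completeness refers to polynomial-time many-one reductions.

A *fibre* is a maximal set of instances that agree on $\mathcal N$. A classifier satisfies (constrained) *fairness through unawareness*, or FTU, if it is constant on each fibre. Existential fairness implies FTU, and testing FTU is in coNP [5].

A *cube* is a non-empty set of instances obtained by fixing the values of some features. It is *fair* if it can be obtained by fixing only unprotected features. It is *pure* if $\kappa$ is constant on it, and *prime* if it is a maximal pure cube. The cubes containing $x$ are the sets $\operatorname{cov}(S)$. The cubes of a product of spaces are the products of cubes.

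**Proposition 1.** *A set $S$ is a PI-explanation iff $\operatorname{cov}(S)$ is prime and no proper subset of $S$ has the same coverage. Hence the decision at $x$ is existentially fair iff $x$ lies in a fair prime cube.*

*Proof.* Every pure cube containing $x$ is contained in the coverage of an AXp. So an AXp is a PI-explanation iff its coverage is prime. If $\operatorname{cov}(S)$ is prime, a subset of $S$ is a weak AXp iff it has the same coverage. This gives the first statement. The second follows by taking a minimal subset of $\mathcal N$ that defines the cube. ∎

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. It then preserves every $\Gamma$-space. It is *idempotent* if $f(\alpha,\dots,\alpha)=\alpha$ for all $\alpha$.

The ternary polymorphisms themselves form a $\Gamma$-space with feature set $D^3$, called the *indicator space* [12]. It contains the projections $\pi_1,\pi_2,\pi_3$. We call its features $(\alpha,\alpha,\alpha)$ *diagonal*.

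## 3 Classification of Constraint Languages

### 3.1 Three properties of languages

**Definition 2.** Given $x\in X$ and $S\subseteq\mathcal F$, an *$S$-move* is a minimal non-empty set of the form $\Delta_S(y)$ with $y\in X$.

A *fork* consists of a $\Gamma$-space $X$, instances $x,y,z$, a set $S$ and a feature $c\in S$ such that $\Delta_S(y)$ and $\Delta_S(z)$ are distinct $S$-moves and $y_c=z_c\ne x_c$. A language with no fork is *fork-free*.

**Example 3.** Each boolean relation below has a fork in which $S$ contains all three features and $c$ is the first.

| Relation | $x$ | $y$ | $z$ |
|---|---|---|---|
| $c=q\oplus r$ | 000 | 110 | 101 |
| $c=q\vee r$ | 000 | 110 | 101 |
| $c=q\wedge r$ | 111 | 001 | 010 |
| exactly one of $c,q,r$ | 100 | 010 | 001 |

Two further properties delimit the easiest cases.

**Definition 3.** A language is *discriminating* if, for all distinct $a,b\in D$, it has a polymorphism $f$ such that $f(a,a,b)\ne a$ and

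$$f(\alpha,\beta,\gamma)=\alpha\quad\text{whenever }\alpha\ne\beta\text{ or }\alpha=\gamma.$$

We say that *FTU suffices* for $\Gamma$ if, on every $\Gamma$-space and for every partition of its features, each classifier satisfying FTU is existentially fair.

**Theorem 1.** *Let $\Gamma$ be a finite language over a finite domain.*

1. *∃-Dec($\Gamma$) is coNP-complete if $\Gamma$ is discriminating, $\Sigma_3^P$-complete if $\Gamma$ has a fork, and $\Sigma_2^P$-complete otherwise.*
2. *∀-Dec($\Gamma$) is $\Pi_3^P$-complete if $\Gamma$ has a fork, and $\Pi_2^P$-complete otherwise.*
3. *∃-Cls($\Gamma$) is coNP-complete if FTU suffices for $\Gamma$, $\Pi_4^P$-complete if $\Gamma$ has a fork, and $\Pi_3^P$-complete otherwise.*

*The lower bounds hold with two classes in parts 1 and 2, and with a number of classes depending only on $\Gamma$ in part 3.*

The proof occupies Sections 4 and 5.

### 3.2 Recognising forks

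Definition 2 quantifies over arbitrarily large spaces, but a bounded search is enough.

**Proposition 2.** *A language has a fork iff there are tuples $x,y,z\in D^m$ and a coordinate $c$ such that:*

- *$y_c=z_c\ne x_c$ and $\Delta(y)\ne\Delta(z)$;*
- *for no idempotent polymorphism $f$ is $\Delta(f(x,y,z))$ a non-empty proper subset of $\Delta(y)$ or of $\Delta(z)$.*

*One can take $m\le d^3$. In particular, having a fork is decidable.*

*Proof.* Given a fork, restrict its three instances to $S$. The conditions hold because $f(x,y,z)\in X$.

Conversely, deleting repeated columns $(x_i,y_i,z_i)$ affects neither condition, so we may identify the coordinates with a set $I\subseteq D^3$. In the indicator space, take the instances $\pi_1,\pi_2,\pi_3$ and let $S$ consist of $I$ and the diagonal. If $\Delta_S(f)$ is contained in $\Delta_S(\pi_2)$ or $\Delta_S(\pi_3)$, then $f$ is idempotent and $\Delta_S(f)=\Delta(f(x,y,z))$. Thus $\Delta_S(\pi_2)$ and $\Delta_S(\pi_3)$ are distinct moves, and we have a fork. ∎

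A *Jónsson chain* [13] is a sequence of ternary operations $\pi_1=f_0,f_1,\dots,f_k=\pi_3$ with two properties. Each satisfies $f_j(\alpha,\beta,\alpha)=\alpha$. Any two consecutive operations agree either on all triples $(\alpha,\alpha,\gamma)$ or on all triples $(\alpha,\gamma,\gamma)$.

A *near-unanimity* operation has arity at least three and returns $\alpha$ whenever all but at most one of its arguments equal $\alpha$. Every language with such a polymorphism has a Jónsson chain of polymorphisms [14].

**Proposition 3.** *Suppose that $\Gamma$ has a Jónsson chain of polymorphisms. If $x,y,z$ are instances, $Y=\Delta_S(y)$ is a move, $c\in Y$ and $z_c=y_c$, then $Y\subseteq\Delta_S(z)$. In particular, $\Gamma$ is fork-free.*

*Proof.* Suppose that $q\in Y\setminus\Delta_S(z)$, and put $w^j=f_j(x,z,y)$. Since $f_j(\alpha,\beta,\alpha)=\alpha$, the set $\Delta_S(w^j)$ is contained in $Y$. It is therefore $\emptyset$ or $Y$. Consecutive instances $w^j$ agree at $q$ or at $c$, and both features are in $Y$. So this set is the same for all $j$, contradicting $w^0=x$ and $w^k=y$. ∎

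**Example 4.** Let $D=\{0,1,2\}$ and let $\Gamma$ consist of the relation $p=\min(a,1)$. Think of $a$ as a district that determines a protected attribute $p$. The median operation preserves this relation, so $\Gamma$ is fork-free.

The classifier "$a\ne0$" satisfies FTU. However, the only prime cube containing $(a,p)=(1,1)$ is $p=1$, which is not fair. By Theorem 1, ∃-Cls($\Gamma$) is $\Pi_3^P$-complete.

## 4 Testing Fairness in the Absence of Forks

Moves describe all the generalisations of an explanation that need to be tried.

**Proposition 4.** *If $S$ is closed and $\operatorname{cov}(S)$ is pure, then $\operatorname{cov}(S)$ is prime iff $\operatorname{cov}(S\setminus Y)$ is impure for every $S$-move $Y$.*

*Proof.* Each $\operatorname{cov}(S\setminus Y)$ strictly contains $\operatorname{cov}(S)$, which proves one direction. Conversely, let $\operatorname{cov}(T)\supsetneq\operatorname{cov}(S)$ be pure. Then $T\subseteq S$, since $S$ is closed. For $y\in\operatorname{cov}(T)\setminus\operatorname{cov}(S)$, the set $\Delta_S(y)$ contains a move $Y$ and is disjoint from $T$. Hence $\operatorname{cov}(S\setminus Y)\subseteq\operatorname{cov}(T)$ is pure. ∎

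**Proposition 5.** *If $\Gamma$ is fork-free, then PI-explanations can be recognised, and one can be found, in polynomial time with a SAT oracle. No oracle is needed if $\Gamma$ has a near-unanimity polymorphism and $\kappa$ is a decision tree branching on feature values.*

*Proof.* Without forks, a move $\Delta_S(y)$ is determined by any one pair $(c,y_c)$ with $c\in\Delta_S(y)$. There are therefore at most $(d-1)|S|$ moves.

To list them, ask the oracle for $y\in X$ such that $\Delta_S(y)$ is non-empty and contains no move found so far. Shrink $\Delta_S(y)$ to a move by further queries, and repeat. Distinct moves are incomparable, so this process finds them all.

Closure, purity and equality of coverages can also be tested with the oracle. Recognition now follows from Propositions 1 and 4. To find a PI-explanation, start with $S=\mathcal F$. While some move $Y$ makes $\operatorname{cov}(S\setminus Y)$ pure, replace $S$ by the closed set $S\setminus Y$. Finally, delete features whose removal leaves the coverage unchanged.

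With a near-unanimity polymorphism, whether a partial assignment extends to an instance is decidable in polynomial time [11]. This lets us compute closures and test purity, using one query per leaf of the tree. By Proposition 3, every move is among the sets

$$Y_{c,\alpha}=\{i\in S:\text{no }w\in X\text{ has }w_c=\alpha\text{ and }w_i=x_i\},$$

where $c\in S$ and $\alpha\ne x_c$. The moves are the minimal such sets $Y$ with $\operatorname{cov}(S\setminus Y)\ne\operatorname{cov}(S)$. They can thus be listed in polynomial time. ∎

**Corollary 1.** *If $\Gamma$ is fork-free, then ∃-Dec($\Gamma$) is in $\Sigma_2^P$, ∀-Dec($\Gamma$) and ∀-Cls($\Gamma$) are in $\Pi_2^P$, and ∃-Cls($\Gamma$) is in $\Pi_3^P$.*

*Proof.* To certify existential fairness of a decision, or to refute its universal fairness, guess a PI-explanation and verify it by Proposition 5. For classifiers, also quantify universally over instances. ∎

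For arbitrary constraints, recognising a PI-explanation is in $\Pi_2^P$. The same argument then gives the upper bounds of [5], each one level higher.

**Proposition 6.** *If $\Gamma$ is discriminating, a decision is existentially fair iff $\operatorname{cov}(\mathcal N)$ is pure. Hence ∃-Dec($\Gamma$) is in coNP and FTU suffices for $\Gamma$.*

*Proof.* Purity is clearly necessary. For sufficiency, we show that every cube containing $\operatorname{cov}(\mathcal N)$ is fair. Write such a cube as $\operatorname{cov}(T)$ with $T$ closed.

Suppose that there is $z\in\operatorname{cov}(T\cap\mathcal N)\setminus\operatorname{cov}(T)$, and choose one with $\Delta(z)$ minimal. Take $p\in T\cap\Delta(z)$. Since $z\notin\operatorname{cov}(\mathcal N)$, there is also $i\in\mathcal N\cap\Delta(z)$, and $i\notin T$. As $T$ is closed, some $y\in\operatorname{cov}(T)$ has $y_i\ne x_i$.

Let $f$ be given by Definition 3 for the pair $(x_p,z_p)$. Then $w=f(x,y,z)$ satisfies $p\in\Delta(w)\subseteq\Delta(z)\setminus\{i\}$. This contradicts the choice of $z$. ∎

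## 5 How Constraints Make Fairness Hard to Test

We reduce from quantified boolean formulas, whose blocks of variables are written $s,a,b,t$. As in hardness proofs for abduction [7], a choice of truth values is represented using two features per variable.

Take free unprotected features $u_{i,0},u_{i,1}$ for $1\le i\le m$, and $v_1,\dots,v_\ell$, where $m,\ell\ge1$. For a vector $v$ over $D$, let $\bar v$ be the boolean vector marking its non-zero entries. For $a\in\{0,1\}^m$, put

$$H_a=\{(u,v):u_{i,1-a_i}=0\text{ for all }i\},\qquad H=\bigcup_aH_a .$$

The cubes $H_a$ contain $0$ and are pairwise incomparable. Every cube inside $H$ lies in some $H_a$, since it must fix one feature of each pair to 0.

Say that $u$ *encodes* $a$ if its non-zero entries are exactly the $u_{i,a_i}$. For a formula $\varphi(a,t)$, define

$$G_\varphi=\{(u,v)\in H:\text{if }u\text{ encodes some }a,\text{ then }\varphi(a,\bar v)\}.$$

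Then

$$H_a\subseteq G_\varphi\iff\forall t\,\varphi(a,t).\tag{1}$$

Obtain $G_\varphi^-$ from $G_\varphi$ by deleting the points where $u$ encodes some $a$ and $\bar v=1\cdots1$. Both sets contain $0$. A cube containing $0$ and such a point contains $H_a$. Therefore

$$\exists a\forall t\,\varphi\iff\text{some cube containing }0\text{ lies in }G_\varphi\text{ but not in }G_\varphi^-.\tag{2}$$

### 5.1 The second level

**Definition 4.** An *obstacle* is a $\Gamma$-space $X_0$ with a partition of its features, an instance $x$, and a set $M$ with $\operatorname{cov}(\mathcal N)\subseteq M\subseteq X_0$, such that no fair cube containing $x$ is maximal among the cubes inside $M$.

**Proposition 7.** *If $\Gamma$ is not discriminating, it has an obstacle. If FTU does not suffice for $\Gamma$, it has an obstacle in which $M$ is a union of fibres.*

*Proof.* For the second statement, take an unfair decision of a classifier satisfying FTU, and let $M$ be its class.

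For the first, suppose that Definition 3 fails for $a\ne b$. In the indicator space take $x=\pi_1$ and

$$\mathcal N=\{(\alpha,\beta,\gamma):\alpha\ne\beta\text{ or }\alpha=\gamma\}.$$

Let $M$ be the cube of idempotent polymorphisms with $f(a,a,b)=a$. By assumption $\operatorname{cov}(\mathcal N)\subseteq M$. It remains to show that $M$ is not fair. If $M=\operatorname{cov}(T)$ with $T\subseteq\mathcal N$, then $\pi_2\in M$ forces $T$ to be contained in the diagonal. This gives $\pi_3\in M$, which is false. ∎

**Proposition 8.** *If $\Gamma$ has an obstacle, then ∃-Dec($\Gamma$) is $\Sigma_2^P$-hard. If $M$ is a union of fibres, the classifiers in the reduction satisfy FTU.*

*Proof.* Let $B$ be the fibre of $x$ in $X_0$. Given $\exists a\forall t\,\varphi$, add the features $u,v$ and let $\kappa_\varphi$ be the indicator function of

$$(B\times G_\varphi)\cup(M\times G_\varphi^-).$$

This satisfies FTU when $M$ is a union of fibres. Consider the decision at $(x,0)$, which has class 1.

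Let $A\times U$ be a fair prime cube containing $(x,0)$. Then $A\subseteq M$ and $U\subseteq G_\varphi$. If $U\subseteq G_\varphi^-$, we could enlarge the fair cube $A$ inside $M$ and keep the product pure. So $U\not\subseteq G_\varphi^-$, and the formula is true by (2).

Conversely, let $U$ be given by (2). Then $B\times U$ is pure. Any prime cube containing it has first factor $B$ and is therefore fair. ∎

The same gadget recovers the known $\Sigma_2^P$-hardness of deciding whether a feature occurs in an AXp [9]. Take one free protected feature and the indicator function of $(\{0\}\times G_\varphi)\cup(D\times G_\varphi^-)$. By (2), some prime cube containing $(0,0)$ fixes that feature iff $\exists a\forall t\,\varphi$. Thus ∀-Dec($\Gamma$) is $\Pi_2^P$-hard for every $\Gamma$.

### 5.2 The third level

Fix a fork $(X_0,x,y,z,S,c)$, and put $Y=\Delta_S(y)$ and $Z=\Delta_S(z)$. These moves are incomparable, so we can choose $r\in Z\setminus Y$. Declare the unprotected features of $X_0$ to be

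$$\mathcal N_0=(S\setminus Y)\cup\{c\}.$$

Then $r\in\mathcal N_0$. Minimality of $Y$ gives $\operatorname{cov}(\mathcal N_0)=\operatorname{cov}(S)$.

The *star* $X_k$ is the $\Gamma$-space formed from $k+1$ copies of $X_0$ that share only the feature $c$. Its instances are the tuples $w=(w^0,\dots,w^k)$ of instances of $X_0$ with a common value $w_c$. Its unprotected features are the copies of $\mathcal N_0$. The fibre of $x^*=(x,\dots,x)$ is

$$B=\{w:\Delta_S(w^j)=\emptyset\text{ for all }j\}.$$

Call $w$ *active* if $w_c\ne x_c$ and $w^0_r\ne x_r$. Define $b(w)\in\{0,1\}^k$ by $b(w)_j=1$ iff $w^j_r\ne x_r$.

**Proposition 9.**

1. *For each $b\in\{0,1\}^k$ there is a cube $A_b\supsetneq B$ such that every $w\in A_b\setminus B$ is active and has $b(w)=b$.*
2. *If $T$ is a set of unprotected features with $c\notin T$, then its coverage at $x^*$ contains an instance that is neither active nor in $B$.*

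*Proof.* Put $Y_0=Z$. For $j\ge1$, put $Y_j=Z$ if $b_j=1$ and $Y_j=Y$ otherwise. Let

$$A_b=\{w:\Delta_S(w^j)\subseteq Y_j\text{ for all }j\}.$$

This is a cube containing $B$. Since $y_c=z_c$, the corresponding tuple of copies of $y$ and $z$ is an instance, and it lies in $A_b\setminus B$.

Let $w\in A_b\setminus B$. Some $\Delta_S(w^j)$ is non-empty, so it equals the move $Y_j$ and contains $c$. As $c$ is shared, every $\Delta_S(w^j)$ is then non-empty and equals $Y_j$. This proves part 1.

For part 2, take the instance $(y,\dots,y)$. ∎

**Proposition 10.** *If $\Gamma$ has a fork, then ∃-Dec($\Gamma$) is $\Sigma_3^P$-hard, even for classifiers satisfying FTU, and ∀-Dec($\Gamma$) is $\Pi_3^P$-hard.*

*Proof.* Given $\exists a\forall b\exists t\,\psi(a,b,t)$ with $b\in\{0,1\}^k$, add the features $u,v$ to $X_k$. Let $\kappa_\psi(w,u,v)=1$ if

- $w\in B$ and $(u,v)\in H$, or
- $w$ is active and $(u,v)\in G_{\neg\psi(\cdot,\,b(w),\,\cdot)}$,

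and let it be 0 otherwise. It depends only on unprotected features, so it satisfies FTU. For the decision at $(x^*,0)$, we show that the following are equivalent:

- (i) the formula is true;
- (ii) some prime cube containing $(x^*,0)$ has first factor $B$;
- (iii) the decision is existentially fair;
- (iv) some PI-explanation contains $c$.

*(i) ⇔ (ii).* The second factor of a pure cube containing $(x^*,0)$ lies in $H$, and hence in some $H_a$. Each $B\times H_a$ is pure. These cubes are therefore the only candidates in (ii), and they can be enlarged only in the first factor.

If $A\times H_a$ is pure with $A\supsetneq B$, then any $w\in A\setminus B$ is active, and (1) gives $\forall t\,\neg\psi(a,b(w),t)$. Conversely, if $\forall t\,\neg\psi(a,b,t)$, then $A_b\times H_a$ is pure. So $B\times H_a$ is prime iff $\forall b\exists t\,\psi(a,b,t)$.

*(ii) ⇒ (iii).* The cube $B$ is fair.

*(iii) ⇒ (iv).* By Proposition 9(2), every weak AXp consisting of unprotected features contains $c$.

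*(iv) ⇒ (ii).* Let $A\times U$ be the coverage of a PI-explanation containing $c$. No instance of $A$ is active, so $A\subseteq B$. Since $B\times U$ is pure, maximality gives $A=B$.

This proves the first claim. For the second, make $c$ the only protected feature. The decision then fails to be universally fair iff (iv) holds. ∎

### 5.3 From decisions to classifiers

To gain one more quantifier, we combine exponentially many hard decisions in a single classifier. The difficulty is to make all its other decisions fair, in a space about which we know very little.

A colouring of a space is *separating* if it is constant on fibres and every monochromatic cube lies within one fibre.

**Proposition 11.** *Let $X$ be a $\Gamma$-space with an instance $x$ and a separating colouring $\chi$ with $L$ colours. Let $(\kappa_s)_{s\in\{0,1\}^h}$ be two-class classifiers on $X$ that satisfy FTU and have $\kappa_s(x)=1$. From circuits for $\chi$ and for $(s,w)\mapsto\kappa_s(w)$, one can construct in polynomial time a classifier $\kappa$ on a $\Gamma$-space, with at most $L+d$ classes, that is existentially fair iff the decision of every $\kappa_s$ at $x$ is.*

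*Proof.* Let $B$ be the fibre of $x$. Add free unprotected features $s\in D^h$ and $e\in D^{\mathcal N\times D}$. For $w\in X$, define a cube of values of $e$ by

$$E(w)=\begin{cases}\{0\}&\text{if }w\in B,\\ \{e:e_{i,\alpha}=0\text{ whenever }\alpha\ne w_i\}&\text{otherwise.}\end{cases}$$

If $w\notin B$ and $E(w)\subseteq E(w')$, then $w$ and $w'$ lie in the same fibre. With sums taken in $\mathbb Z_d$, put

$$\kappa(w,s,e)=\begin{cases}(1,\sum_is_i)&\text{if }\kappa_{\bar s}(w)=1\text{ and }e\in E(w),\\(0,\chi(w))&\text{otherwise.}\end{cases}$$

This classifier satisfies FTU. Consequently, if the first factor of a prime cube lies within a fibre, then it is the whole fibre and the cube is fair. There are three kinds of instance $(w,s,e)$.

*Class $(0,\cdot)$.* The first factor of any pure cube containing the instance is monochromatic under $\chi$, so it lies within a fibre. The decision is existentially fair.

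*Class $(1,\cdot)$ with $w\notin B$.* The cube $\{w\}\times\{s\}\times E(w)$ is pure. Take a prime cube containing it. Every $w'$ in its first factor has $E(w)\subseteq E(w')$, so this factor lies within a fibre. Again the decision is existentially fair.

*Class $(1,\cdot)$ with $w\in B$.* These are exactly the instances $(w,s,0)$ with $w\in B$. A pure cube containing one of them fixes $s$, because releasing a coordinate changes the sum. It fixes $e$, because $E(w)=\{0\}$. Such cubes are therefore precisely the sets $A\times\{s\}\times\{0\}$ where $A\ni w$ is pure for $\kappa_{\bar s}$. A fair cube contains $w$ iff it contains $x$. So the decision is existentially fair iff that of $\kappa_{\bar s}$ at $x$ is. ∎

**Corollary 2.** *∃-Cls($\Gamma$) is $\Pi_3^P$-hard if FTU does not suffice for $\Gamma$, and $\Pi_4^P$-hard if $\Gamma$ has a fork. The number of classes depends only on $\Gamma$.*

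*Proof.* Apply Proposition 8 to $\forall s\exists a\forall t\,\varphi$, or Proposition 10 to $\forall s\exists a\forall b\exists t\,\psi$, treating $s$ as a parameter. The space does not depend on $s$. By Proposition 11, it remains to give separating colourings with boundedly many colours.

Let $\iota:X_0\to\mathbb Z_K$ number the $K$ fibres of the fixed space $X_0$. Let $\sigma(u,v)\in\mathbb Z_d$ be the sum of the entries of $(u,v)$. A cube on which $\sigma$ is constant fixes $u$ and $v$. In the first case we can therefore use the colouring $(\iota(w),\sigma(u,v))$.

In the second case use

$$\Big(w_c,\ \sum_{j=0}^k\iota(w^j),\ \sigma(u,v)\Big).$$

Let $w,w'$ belong to the first factor of a monochromatic cube. They agree at $c$. Replacing $w^j$ by $(w')^j$ in $w$ thus gives an instance, which lies in the same factor. Comparing colours yields $\iota(w^j)=\iota((w')^j)$. This holds for every $j$, so $w$ and $w'$ lie in the same fibre. ∎

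### 5.4 Summary and proof of Theorem 1

Applying Proposition 10 to a false formula shows that FTU does not suffice for a language with a fork. By Proposition 6, such a language is not discriminating either. The cases of the theorem are thus disjoint.

Membership follows from Corollary 1 and the remark after it, from Proposition 6, and from the coNP test for FTU.

For coNP-hardness, use no constraints and protect every feature. A decision or a classifier is then existentially fair iff the circuit computes a constant function. The remaining lower bounds are Propositions 7, 8 and 10, the last paragraph of Section 5.1, and Corollary 2. ∎

## 6 Fairness with Boolean Features

### 6.1 An explicit classification

Let $D=\{0,1\}$. A language is *bijunctive* if it is preserved by the majority operation, or equivalently if its relations are definable in 2-CNF.

It is an *implicative hitting set* (IHS) language if it is preserved by $\alpha\vee(\beta\wedge\gamma)$, or if it is preserved by $\alpha\wedge(\beta\vee\gamma)$. The first case corresponds to conjunctions of positive clauses, implications between variables, and unit clauses. The second is its dual.

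**Proposition 12.** *FTU suffices for bijunctive languages and for IHS languages.*

*Proof.* Let $\kappa$ satisfy FTU and let $x\in X$. In each case we find a closed set $T$ with prime coverage such that

$$\text{every }z\in\operatorname{cov}(T\cap\mathcal N)\text{ agrees on }\mathcal N\text{ with some }w\in\operatorname{cov}(T).\tag{3}$$

By FTU, the fair cube $\operatorname{cov}(T\cap\mathcal N)$ is then pure, so it equals the prime cube $\operatorname{cov}(T)$.

*Bijunctive languages.* Take any closed $T$ with prime coverage, and let $z\in\operatorname{cov}(T\cap\mathcal N)$. In a majority-closed relation, a partial assignment extends to a tuple whenever all its restrictions to at most two features do [1]. Apply this to the assignment given by $x$ on $T$ and by $z$ on $\mathcal N$. Pairs within $T$ or within $\mathcal N$ extend. So do pairs $p\in T$, $i\in\mathcal N\setminus T$, since both values of $i$ occur in $\operatorname{cov}(T)$. This proves (3).

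*IHS languages.* By duality, assume that $X$ is closed under $\alpha\vee(\beta\wedge\gamma)$. By iteration, it is closed under $\alpha\vee(\beta_1\wedge\dots\wedge\beta_j)$ for every $j\ge1$.

For a set of features $S$, write $S^\varepsilon=\{i\in S:x_i=\varepsilon\}$. Among closed sets with pure coverage, choose $T$ with $T^0$ minimal and, subject to this, with $T$ minimal. Then $\operatorname{cov}(T)$ is prime. Since $T$ is closed, the instance $y=\bigvee\operatorname{cov}(T)$ is 0 exactly on $T^0$, and the tuple $\bigwedge\operatorname{cov}(T)$ is 1 exactly on $T^1$.

Put $R=(T^0\cap\mathcal N)\cup\mathcal N^1$. For $z\in\operatorname{cov}(R)$, the instance $x\vee(z\wedge y)$ lies in $\operatorname{cov}(T)$ and agrees with $z$ on $\mathcal N$. Hence $\operatorname{cov}(R)$ is pure. Let $\hat R$ be the closure of $R$. Since $y\in\operatorname{cov}(R)$, we have $\hat R^0\subseteq T^0$, and the choice of $T$ forces equality.

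Now let $z\in\operatorname{cov}(T\cap\mathcal N)$. Then $z\vee x\in\operatorname{cov}(R)$, so $z$ is 0 on $\hat R^0=T^0$. The instance $w=z\vee\bigwedge\operatorname{cov}(T)$ therefore satisfies (3). ∎

**Theorem 2.** *For a finite boolean language $\Gamma$, each problem below is complete for the class shown in the first applicable row.*

| $\Gamma$ | ∃-Dec | ∀-Dec | ∃-Cls |
|---|---|---|---|
| definable by conjunctions of unary constraints, $=$ and $\ne$ | coNP | $\Pi_2^P$ | coNP |
| bijunctive or IHS | $\Sigma_2^P$ | $\Pi_2^P$ | coNP |
| any other language | $\Sigma_3^P$ | $\Pi_3^P$ | $\Pi_4^P$ |

*Moreover, FTU suffices for $\Gamma$ iff $\Gamma$ is fork-free, iff $\Gamma$ is bijunctive or IHS.*

*Proof.* FTU suffices for bijunctive and IHS languages by Proposition 12. They are therefore fork-free, by Section 5.4.

Suppose that $\Gamma$ is neither. By Post's lattice [3, 16], its idempotent polymorphisms are all generated by a single one of the operations $\wedge$, $\vee$ and $\alpha\oplus\beta\oplus\gamma$. They then all preserve the corresponding relation of Example 3. The three tuples listed there satisfy Proposition 2, so $\Gamma$ has a fork.

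It remains to identify the discriminating languages. The *discriminator* returns $\gamma$ if $\alpha=\beta$, and $\alpha$ otherwise. It satisfies Definition 3 for both pairs $(a,b)$. Conversely, if $f$ and $g$ satisfy that definition for $(0,1)$ and $(1,0)$ respectively, then $g(f(\alpha,\beta,\gamma),\beta,\gamma)$ is the discriminator. The relations it preserves are exactly those of the first row [3]. The table now follows from Theorem 1. ∎

In the second row, certifying a whole classifier is easier than certifying one decision, unless the polynomial hierarchy collapses. The hard decisions there belong to classifiers that violate FTU elsewhere.

### 6.2 Two classes are enough

**Theorem 3.** *Let $\Gamma$ consist of the relation $c=q\oplus r$. For classifiers with two classes, ∃-Dec($\Gamma$) is $\Sigma_3^P$-complete, ∀-Dec($\Gamma$) and ∀-Cls($\Gamma$) are $\Pi_3^P$-complete, and ∃-Cls($\Gamma$) is $\Pi_4^P$-complete.*

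*Proof.* Only the two lower bounds for classifiers remain. Use the first fork of Example 3. Its star has constraints $c=q_j\oplus r_j$, and $\mathcal N_0=\{c,r\}$. Every cube on which $c$ is constant is fair, because fixing $q_j$ is then the same as fixing $r_j$.

*Existential fairness.* Given $\forall s\exists a\forall b\exists t\,\psi$, add free unprotected features for $s$, and one dummy bit of $s$, to the space of Proposition 10. For $\omega=(w,u,v,s)$, let $\lambda(\omega)=\kappa_{\psi(s,\cdot)}(w,u,v)$ if $s$ has even parity, and $\lambda(\omega)=0$ otherwise.

Call the instances $(x^*,0,s)$ with $s$ of even parity *special*. They have $\omega_c=0$ and $\lambda(\omega)=1$, and a pure cube containing one of them fixes $s$. So the formula is true iff all decisions of $\lambda$ at special instances are existentially fair.

Add three free unprotected bits $e$, whose value we call the *layer*, and put

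$$\kappa(\omega,e)=\begin{cases}\lambda(\omega)&\text{if }e=000,\\0&\text{if }e=001\text{ and }\omega\text{ is special},\\1-\omega_c&\text{if }e=001\text{ and }\omega\text{ is not special, or if }e=011,\\\omega_c&\text{otherwise.}\end{cases}$$

A pure cube meeting a layer other than 000 and 001 has $c$ constant, so it is fair. Hence all decisions in those layers are existentially fair. The same holds for an instance with a neighbour of the same class in such a layer, because the pair is a pure cube and extends to a prime one. This covers all of layer 001, using layer 011 or 101. It also covers $(\omega,000)$ when $\lambda(\omega)=\omega_c$, using layer 100.

Suppose that $\omega$ is not special and $\lambda(\omega)=1-\omega_c$. Take a prime cube containing the pure pair $\{\omega\}\times\{000,001\}$. If its first factor contained $\omega'$ with $\omega'_c\ne\omega_c$, then

$$\kappa(\omega',001)=\kappa(\omega',000)=\omega'_c.$$

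The value in layer 001 forces $\omega'$ to be special. But then $\omega'_c=0$ and $\kappa(\omega',000)=1$, a contradiction. So this cube is fair as well.

Finally, if $\omega$ is special, then $(\omega,000)$ has class 1 and its three neighbours in other layers have class 0. The pure cubes containing it are those of $\lambda$, placed in layer 000. Thus $\kappa$ is existentially fair iff the formula is true.

*Universal fairness.* Given $\forall a\exists b\forall t\,\varphi$, take a star with the additional features $u,v$, and protect only $c$. Instances correspond to arbitrary boolean tuples $(c,r,u,v)$, where $r=(r_j)_j$. Write $\kappa=g_c(r,u,v)$.

A *shift* of a subcube $Q$ of the $(r,u,v)$-space is obtained by complementing some of the coordinates $r_j$. The cubes with $c$ constant are the sets $\{\varepsilon\}\times Q$, and each has a minimal defining set containing $c$. The other cubes are exactly the sets $(\{0\}\times Q)\cup(\{1\}\times Q')$ with $Q'$ a shift of $Q$: one fixes $q_j$ instead of $r_j$ where the two subcubes differ. By Proposition 1, $\kappa$ is universally fair iff no prime cube has $c$ constant. This is equivalent to the following condition:

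> (∗) For each $\varepsilon\in\{0,1\}$, every subcube on which $g_\varepsilon$ is constant has a shift on which $g_{1-\varepsilon}$ has the same constant value.

Split $r$ as $(\rho,b)$, where $\rho\in\{0,1\}^4$ and $b$ includes one dummy bit. Define $g_0$ and $g_1$ as follows.

- At $\rho=0000$, both equal the parity of $(b,u,v)$. At $\rho=1111$, both equal its complement.
- At $\rho=0011$, let $g_0=1$ iff $b=0$ and $(u,v)\in H$. Let $g_1=1$ iff $b$ has even parity and $(u,v)\in G_{\varphi(\cdot,b,\cdot)}$.
- At every other $\rho$, both are 0.

Consider a subcube $R\times Q_1$ of value 0, where $R$ is its set of values of $\rho$. The set $R$ cannot contain both 0000 and 1111, so it fixes at least one bit. If it fixes at least two, one of its four or more disjoint translates avoids the three distinguished values. If it fixes exactly one, it contains 0000 or 1111, and so $Q_1$ is a single point. In that case translate $R$ to the half that avoids 0011, and complement a bit of $b$ if the parity requires it. Hence (∗) always holds for value 0.

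A subcube of value 1 fixes $\rho$, since the distinguished values are pairwise non-adjacent. At 0000 and 1111 the two functions agree. At 0011, a subcube on which $g_1=1$ fixes $b$, and shifting it to $b=0$ gives $g_0=1$.

It remains to consider the maximal subcubes at 0011 on which $g_0=1$, namely $\{0011\}\times\{0\}\times H_a$. Each has several points, so a suitable shift must keep $\rho=0011$. By (1), such a shift exists iff $\exists b\forall t\,\varphi(a,b,t)$. Thus (∗) holds iff the formula is true. ∎

## 7 Discussion

The cost of fairness is not governed by the cost of solving the constraints. The constraints in Theorem 3 are linear equations forming a network of treewidth two. In the other direction, take $D=\{0,1\}^2$ and impose any boolean relations on the first components. The satisfaction problem can be NP-complete. The language is nevertheless discriminating, since a polymorphism may change second components freely.

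Encodings also matter. A one-hot constraint on three features already has a fork, whereas categorical features linked by majority-closed constraints have none. These are worst-case statements about languages. The oracle algorithm of Proposition 5 is correct on any space, and it is polynomial whenever the number of moves is.

The boolean boundary in Theorem 2 has appeared before. Behrisch, Hermann, Mengel and Salzer [2] show that a nearest other solution of a boolean formula can be found in polynomial time for bijunctive and IHS languages, and that this is NP-hard otherwise. Moves are an inclusion-based counterpart of their nearest solutions, taken in arbitrary projections.

Two questions remain open. First, being discriminating and having a fork are decidable on every finite domain, but we have an explicit test for whether FTU suffices only in the boolean case.

Second, we have not classified ∀-Cls($\Gamma$) for every language, and forks do not determine its complexity unless the polynomial hierarchy collapses. To see this, add the tuple $(2,2,2)$ to the relation $c=q\oplus r$. The fork remains, but any one feature with value 2 now determines its whole connected component. If $\kappa$ depends on a component, every feature of that component therefore occurs in a PI-explanation of some decision. So universal fairness says exactly that $\kappa$ is independent of the components containing protected features, which is a coNP condition.

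## 8 Conclusion

We have determined, for every finite constraint language, the complexity of existential and universal fairness of decisions and of existential fairness of classifiers. All four upper bounds of Cooper and Bousdira are attained by two-class classifiers under parity constraints.

The classification also shows what a cheaper test of existential fairness must look like. Unless the polynomial hierarchy collapses, restricting the language brings the test for classifiers below $\Pi_3^P$ only when it makes existential fairness identical to fairness through unawareness. For boolean features, the same is true below $\Pi_4^P$.
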